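# Fast Improvement Despite Bias in Online Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online imitation learning (IL) optimizes a policy by running an online algorithm on losses that measure disagreement with an expert. For convex, smooth, non-negative losses, Yan, Boots, and Cheng proved that the average loss after $N$ rounds approaches the policy class bias $\xi$ at the rate $\tilde O(1/N+\sqrt{\xi/N})$. They illustrated the slowdown by tightening a norm constraint on the policy. We show that bias of this origin need not slow learning. On a ball, or any strongly convex class, $\xi$ can be replaced in the rate by the loss of the best parameter *within distance $\Delta$ of the class*, at an additive cost of $O(\Delta\log N/N)$. One algorithm achieves this for all $\Delta$, in expectation and in high probability, in any dimension. An expert that merely violates the constraint therefore gives the rate $O(\log N/N)$, however large the bias. We prove matching lower bounds. We also show that the rate $1/\sqrt N$ returns if the class has a flat edge, or, for high-probability guarantees, if rounds are weighted equally as in DAgger.

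## 1 INTRODUCTION

Imitation learning (IL) trains a policy for sequential decision making with the help of an expert. In online IL, introduced by Ross et al. [2011], the learner executes its policy, asks the expert about the visited states, and passes the resulting loss to an online algorithm. Two quantities describe the outcome. The *bias* $\xi$ is the average loss of the best policy in the class, and the *learning speed* is the rate at which the learner's average loss approaches it.

Yan et al. [2021] connected the two. For convex, smooth, non-negative losses they obtained the rate $\tilde O(1/N+\sqrt{\xi/N})$, which suggests that a more biased class also learns more slowly. To test this, they gave the learner the expert's own features and created bias by bounding the Euclidean norm of its weights.

That bias has a special origin. The model can express the expert, and only the constraint excludes it. We ask whether such bias has to cost any speed. Existing theory does not decide the question. The gradients do not vanish at the best policy, the state distribution changes between rounds, and the Huber loss used in the experiment has no curvature at large errors.

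Our answer is that it costs only a logarithm. For a ball of radius $R$ and $\beta$-smooth losses, the rate is at most of order

$$
\min_{\Delta\ge0}\left\{\frac{\beta R^2}{N}+\frac{\beta R\Delta\log(eN)}{N}+\sqrt{\frac{\beta R^2\xi_\Delta}{N}}\right\},
$$

where $\xi_\Delta$ is the bias of the ball of radius $R+\Delta$. The learner stays in the original ball and knows neither $\Delta$ nor $\xi_\Delta$. The choice $\Delta=0$ gives the earlier rate, while a ball that reaches the expert removes the square root.

The reason is a cancellation. A larger bias allows larger gradients, but an expert outside the ball forces those gradients to accumulate. Their sum presses the learner against the curved boundary, which stabilizes it by a proportional amount.

High-probability guarantees need a further idea, because a changing state distribution can amplify old sampling errors. We show that this makes DAgger slow, and that gradually forgetting old gradients repairs it. All proofs are in the Appendix.

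## 2 BACKGROUND: ONLINE IL

### 2.1 Policy Optimization by Online Learning

Consider a Markov decision process (MDP), policies $\{\pi_\theta:\theta\in\Theta\}$, and an expert $\pi_{\rm e}$. Let $d_\pi$ be the average state distribution of $\pi$, and let $D_{\pi_{\rm e}}(s,a)\ge0$ measure how far action $a$ is from the expert's behavior at state $s$. In round $n$ the learner executes $\pi_{\theta_n}$, which defines

$$
l_n(\theta)=\mathbb E_{s\sim d_{\pi_{\theta_n}}}\mathbb E_{a\sim\pi_\theta}[D_{\pi_{\rm e}}(s,a)].
$$

It then receives a sampled loss $\hat l_n$ with $\mathbb E_n[\hat l_n(\theta)]=l_n(\theta)<\infty$ for all $\theta$. Here $\mathbb E_n$ conditions on everything before $\hat l_n$ is drawn. Under the usual conditions on $D_{\pi_{\rm e}}$, the value $l_n(\theta_n)$ controls the performance gap between $\pi_{\theta_n}$ and the expert [Ross et al., 2011].

Our upper bounds allow the law of $\hat l_n$ to depend arbitrarily on the past. Sums without limits run over $n=1,\dots,N$.

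### 2.2 Guarantees of Online IL

The sampled and expected biases are

$$
\hat\epsilon=\frac1N\min_{\theta\in\Theta}\sum\hat l_n(\theta),\qquad \epsilon=\frac1N\min_{\theta\in\Theta}\sum l_n(\theta).
$$

We write $\mathrm{Regret}(\hat l_n)=\sum\hat l_n(\theta_n)-N\hat\epsilon$, and call $\frac1N\sum l_n(\theta_n)-\epsilon$ the *excess loss*.

For a class of size $R$ and a bound $\hat E\ge\hat\epsilon$, Yan et al. [2021] prove

$$
\mathbb E\Big[\frac1N\sum l_n(\theta_n)-\hat\epsilon\Big]=O\Big(\frac{\beta R^2}{N}+\sqrt{\frac{\beta R^2\hat E}{N}}\Big).\tag{1}
$$

Assuming bounded gradients, they also bound the excess loss in high probability, with $\hat E+\epsilon$ in place of $\hat E$ and extra logarithmic factors. Both bounds are of order $1/\sqrt N$ for any constant positive bias.

## 3 NEW RATES FOR BIASED CLASSES

### 3.1 Setup and Assumptions

Parameters lie in a separable Hilbert space $\mathcal H$ with its inner-product norm. The symbols $C,c>0$ denote universal constants.

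**Definition 1 (CSN function).** A function is *CSN* if it is convex, $\beta$-smooth, and non-negative on all of $\mathcal H$.

**Definition 2 (Curved class).** A nonempty closed convex set $\Theta\subseteq\{\|\theta\|\le R\}$ is *$R$-curved* if, whenever $\theta$ maximizes $\langle\nu,\cdot\rangle$ over $\Theta$,

$$
\langle\nu,\theta-u\rangle\ge\frac{\|\nu\|}{2R}\|\theta-u\|^2\qquad\text{for all }u\in\Theta.\tag{2}
$$

This is a standard form of strong convexity for sets. The ball of radius $R$ is $R$-curved, because $R^2-\langle\theta,u\rangle\ge\frac12\|\theta-u\|^2$ on it. Likewise, the ellipsoid $\{\langle\theta,M\theta\rangle\le1\}$ with $0\prec m_1I\preceq M\preceq m_2I$ is $(\sqrt{m_2}/m_1)$-curved.

Throughout this section, every $\hat l_n$ is CSN and $\Theta$ is $R$-curved.

**Definition 3 (Outer biases).** For $\Delta\ge0$, let $\Theta_\Delta=\{w:\mathrm{dist}(w,\Theta)\le\Delta\}$ and

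$$
\hat\epsilon_\Delta=\frac1N\min_{w\in\Theta_\Delta}\sum\hat l_n(w),\qquad \epsilon_\Delta=\frac1N\min_{w\in\Theta_\Delta}\sum l_n(w).
$$

These biases are evaluated on the losses that the learner actually meets. No policy outside $\Theta$ is ever executed.

> **Algorithm 1: Online IL with gradual forgetting**
>
> Start from any $\theta_1\in\Theta$, with $z_0=0$ and $V_0=\lambda_0=0$. Write $\Phi_n=\max\{\lambda_n,\|z_n\|\}$.
>
> In round $n$, execute $\pi_{\theta_n}$, compute $g_n=\nabla\hat l_n(\theta_n)$, and set
>
> $$V_n=V_{n-1}+\|g_n\|^2,\qquad \alpha_n=\frac{V_{n-1}}{V_n},\qquad \kappa_n=\frac{\|g_n\|^2}{\alpha_n\Phi_{n-1}+\|g_n\|},$$
>
> $$z_n=\alpha_nz_{n-1}-g_n,\qquad \lambda_n=\alpha_n\lambda_{n-1}+\kappa_n,\qquad \theta_{n+1}=\mathrm{Proj}_\Theta(Rz_n/\lambda_n).$$
>
> If $g_n=0$, set $\alpha_n=1$, $\kappa_n=0$, and $\theta_{n+1}=\theta_n$.

Since $z_n=-\sum_{i\le n}(V_i/V_n)g_i$, this is Follow-the-Regularized-Leader (FTRL) with more weight on recent rounds. It uses one gradient and one projection per round, and needs only $\Theta$ and $R$.

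### 3.2 Rate in Expectation

The optimal rate turns out to be

$$
\Gamma(\Delta,E,\xi)=\frac{\beta R^2}{N}+\sqrt{\frac{\beta R^2E}{N}}+\frac{\beta R\Delta}{N}\log(1+x),
\qquad x=\sqrt{N\min\Big\{1,\frac{\xi}{\beta\Delta^2}\Big\}},\tag{3}
$$

where the last term is zero if $\Delta=0$.

**Theorem 1.** *On every sample path, Algorithm 1 satisfies*

$$
\frac1N\mathrm{Regret}(\hat l_n)\le C\,\Gamma(\Delta,\hat\epsilon_\Delta,\hat\epsilon)\qquad\text{for all }\Delta\ge0 .
$$

*Consequently, if $\mathbb E\hat\epsilon<\infty$,*

$$
\mathbb E\Big[\frac1N\sum l_n(\theta_n)-\hat\epsilon\Big]\le C\inf_{\Delta\ge0}\Gamma(\Delta,\mathbb E\hat\epsilon_\Delta,\mathbb E\hat\epsilon).\tag{4}
$$

Taking $\Delta=0$ recovers (1). For $\Delta>0$, the bias of the class enters only through a logarithm, which is at most $\log(1+\sqrt N)$.

**Specialization to Stationary Losses.** For i.i.d. losses, $\mathbb E\hat\epsilon_\Delta\le\epsilon_\Delta$ for every $\Delta\ge0$. The expected excess loss is then at most $C\,\Gamma(\Delta,\epsilon_\Delta,\epsilon)$. Theorem 3 matches this in all parameters.

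### 3.3 Rate in High Probability

The same algorithm competes with the best policy for the expected losses. That policy is random, because the state distributions depend on the earlier samples.

**Theorem 2.** *Fix $\Delta,E\ge0$ and $0<\delta\le1/e$. With probability at least $1-\delta$, Algorithm 1 has the following property: if $\max\{\hat\epsilon_\Delta,\epsilon_\Delta\}\le E$, then*

$$
\frac1N\sum l_n(\theta_n)-\epsilon\le C\left(\frac{\beta R^2\log(1/\delta)+\beta R\Delta\log(N/\delta)}{N}+\sqrt{\frac{\beta R^2E\log(1/\delta)}{N}}\right).\tag{5}
$$

The right side contains neither the bias of the class nor a bound on the gradients.

**Related Work in Learning.** Bias-dependent rates for smooth losses go back to Srebro et al. [2010]. Their results and those of Yan et al. [2021] cover general convex sets and norms, and our improvement concerns curved sets.

Huang et al. [2017] discovered that a curved set stabilizes Follow-the-Leader when the gradient sum grows linearly; see also Molinaro [2020]. Tsuchiya and Ito [2024] obtain fast rates for i.i.d. convex losses, allowing limited corruption, when the gradient at the optimum is nonzero. These are the closest results to ours. They assume a lower bound on a gradient or gradient sum, and they deteriorate as it shrinks. We derive the needed growth from the losses, so our rates contain no such quantity. Table 1 compares the settings.

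| Work | Loss sequence | Extra condition | Rate |
|---|---|---|---|
| Yan et al. | CSN, stochastic, non-stationary | bias $\xi$ | $\tilde O(1/N+\sqrt{\xi/N})$ |
| Huang et al. | linear, adversarial | $\lVert g_1+\dots+g_n\rVert\ge \gamma n$ for all $n$ | $G^2\log N/(\gamma N)$ |
| Tsuchiya and Ito | convex, i.i.d. | $\lVert\nabla l(\theta^\star)\rVert\ge \gamma$ | $G^2\log N/(\gamma N)$ |
| This work | CSN, stochastic, non-stationary | outer bias $\xi_\Delta$ | $(1+\Delta\log N)/N+\sqrt{\xi_\Delta/N}$ |

*Table 1: Rates on the unit ball, with $\beta=1$ and gradient bound $G$ where one is assumed.*

Dekel et al. [2017] and Bhaskara et al. [2020] obtain logarithmic regret when a hint correlated with the next gradient is revealed in advance. In our proof, the direction from an outside parameter to $\theta_n$ plays a similar role, but the learner never sees it.

Mayo [2026] and Sakaue [2026] measure the comparator's loss above the per-round minima over $\Theta$. This quantity can grow linearly even when $\hat\epsilon_\Delta=0$, as it typically does in the example of Theorem 4. Their bounds then give $1/\sqrt N$.

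Algorithm 1 borrows two devices. Regularization tuned to the stability terms comes from Bartlett et al. [2007], and increasing weights were used in online IL by Cheng et al. [2019].

### 3.4 Proof Sketch for Theorem 2

Suppose that some $w\in\Theta_\Delta$ has zero loss. Convexity and smoothness give

$$
\langle g_n,\theta_n-w\rangle\ge\hat l_n(\theta_n)\ge\frac{\|g_n\|^2}{2\beta}.
$$

The weighted linear regret against $w$ is therefore at least of order $V_n/\beta$. Against the nearest point of $\Theta$, it is only $O(R\sqrt{V_n})$. The two regrets differ by at most $\Delta\|z_n\|$, so after an initial phase

$$
\|z_n\|\ge\frac{V_n}{8\beta\Delta}.
$$

By curvature, round $n$ costs $O(R\|g_n\|^2/\|z_n\|)$. These costs sum to $O(\beta R\Delta\log N)$, whatever the size of the gradients.

Forgetting also contributes a negative term proportional to $\sum\|g_n\|^2\|\theta_n-u\|^2$ for each comparator $u$. This term pays for the variance of the sampling noise. To use it for a random $u$, we replace $u$ by the decisions of an auxiliary online learner, following an idea of Rakhlin and Sridharan [2015].

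## 4 CASE STUDIES

Let $\Theta$ be the ball of radius $R$, and let $\phi(s)$ be a feature vector. The Huber function is $H_\mu(t)=t^2/2$ for $|t|\le\mu$ and $H_\mu(t)=\mu|t|-\mu^2/2$ otherwise. The case $\mu=\infty$ is the squared loss.

### 4.1 Norm-Constrained Linear Policies

In the output-layer experiment of Yan et al. [2021], the expert is linear in the learner's features, with weights $\theta_{\rm e}$. The loss at a state is $H_\mu(\langle\phi(s),\theta_{\rm e}-\theta\rangle)$. For $R\le\|\theta_{\rm e}\|$, both outer biases vanish at $\Delta=\|\theta_{\rm e}\|-R$. Theorem 2 bounds the excess loss by

$$
O\big(\beta R\,\|\theta_{\rm e}\|\log(N/\delta)/N\big).
$$

This bound improves as the constraint tightens. The constraint limits how well the learner can eventually imitate, but does not force a $1/\sqrt N$ approach to that limit. The statement concerns Algorithm 1, not the AdaGrad update used in their experiment.

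### 4.2 Experts Outside the Model

Suppose $\|\phi(s)\|\le1$, the expert is deterministic, and the loss is $H_\mu(\pi_{\rm e}(s)-\langle\phi(s),\theta\rangle)$. Define

$$
\omega(r)=\inf_{\|w\|\le r}\sup_s|\pi_{\rm e}(s)-\langle\phi(s),w\rangle|.
$$

For $r\ge R$, Theorem 2 applies with $\beta=1$, $\Delta=r-R$, and $E=\omega(r)^2/2$. The excess loss is

$$
O\Big(\frac{Rr\log(N/\delta)}{N}+R\,\omega(r)\sqrt{\frac{\log(1/\delta)}{N}}\Big).
$$

For a universal kernel on a compact state space, $\omega(r)\to0$ for every continuous expert. Taking $r=N^{1/4}$ shows that every such expert gives the rate $o(1/\sqrt N)$. If $\omega(r)=O(r^{-\tau})$, the rate is $\tilde O(N^{-(1+2\tau)/(2+2\tau)})$, and the algorithm need not know $\tau$.

## 5 LOWER BOUNDS

A *one-step problem* is an MDP of horizon one, with features $\|\phi\|\le1$ and sampled loss $\beta H_\mu(\langle\phi,\theta_{\rm e}-\theta\rangle)$. Its losses are i.i.d. and CSN. Our lower bounds allow randomized algorithms that observe each sampled loss in full.

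**Theorem 3 (Optimality).** *Let $\Theta$ be the disc of radius $R$ in $\mathbb R^2$. Fix $\beta>0$, $N\ge1$, $\Delta\ge0$, $0\le E\le\xi$, and an algorithm.*

*(a) Some one-step problem with $\epsilon\le\xi$ and $\epsilon_\Delta\le E$ has expected excess loss at least $c\,\Gamma(\Delta,E,\xi)$.*

*(b) Let $e^{-N}\le\delta\le1/e$. On some one-step problem with $\epsilon_\Delta\le E$, with probability at least $\delta$, we have $\hat\epsilon_\Delta=0$ and excess loss at least*

$$
c\left(\frac{\beta R(R+\Delta)\log(1/\delta)}{N}+\sqrt{\frac{\beta R^2E\log(1/\delta)}{N}}\right).
$$

The shape of the constraint matters. The next result applies, for example, to boxes and $\ell_1$ balls in dimension at least two.

**Proposition 1 (Flat edges are slow).** *Let $\Theta$ be closed and convex with finite diameter $D$. Suppose a nonzero linear function is maximized over $\Theta$ at two points a distance $2\rho>0$ apart. For every algorithm and $N$, some one-step problem with $\epsilon_{2\rho}=0$ has expected excess loss at least $\beta\rho^3/(7D\sqrt N)$.*

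The weighting of the rounds matters too. Consider DAgger [Ross et al., 2011] with an optional ridge penalty:

$$
\theta_1=0,\qquad \theta_{n+1}=\arg\min_{\theta\in\Theta}\ \sum_{i\le n}\hat l_i(\theta)+\frac{\gamma_n}{2}\|\theta\|^2.\tag{6}
$$

**Theorem 4 (Equal weights are slow).** *For every even $N\ge4$, there is an MDP of horizon five, with $\Theta$ the unit ball of $\mathbb R^3$, $\beta=2$, and $\hat\epsilon_2=\epsilon_2=0$, such that the following holds. For any penalties $\gamma_n\in[0,N/2]$, the update (6) has excess loss at least $1/(420\sqrt N)$ with probability at least $3/32$.*

On the same MDP, Algorithm 1 has excess loss $O(\log(N/\delta)/N)$. The losses in this example are affine on $\Theta$. Hence, for large $N$, the lower bound also covers gradient-based FTRL with a quadratic regularizer and stepsize of order $1/\sqrt N$.

## 6 CONCLUSION

For curved policy classes, the square-root term in the rate of online IL is governed by the bias that remains after the constraint is relaxed. Bias caused by the constraint itself costs a logarithm, and this cost is optimal. Our analysis uses a Hilbert norm and losses that stay convex, smooth, and non-negative outside the class. It does not cover the training of a full neural network.

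# Appendix

## A PROOF OF TOOL LEMMAS

Everything in this section holds on each sample path.

### A.1 Self-Bounding Property

**Lemma 1** (cf. Srebro et al. [2010]). *A CSN function $f$ satisfies $\|\nabla f\|^2\le2\beta f$. Hence, for every $w\in\Theta_\Delta$,*

$$
\|g_n\|\le\sqrt{2\beta\hat l_n(w)}+\beta(2R+\Delta).\tag{7}
$$

*Proof.* Smoothness gives $0\le f(\theta-\nabla f(\theta)/\beta)\le f(\theta)-\|\nabla f(\theta)\|^2/(2\beta)$. For (7), use $\|g_n\|\le\|\nabla\hat l_n(w)\|+\beta\|\theta_n-w\|$. ∎

### A.2 One Round of the Algorithm

Let $\psi(\theta)=(R^2-\|\theta\|^2)/(2R)$, which lies in $[0,R/2]$ on $\Theta$. Define

$$
F_n(\theta)=\langle z_n,\theta\rangle+\lambda_n\psi(\theta),\qquad P_n(w)=F_n(\theta_{n+1})-\langle z_n,w\rangle.
$$

The point $\theta_{n+1}$ maximizes $F_n$ over $\Theta$, and $P_0=0$.

**Lemma 2.**

*(a) $P_n(u)\ge\frac{\Phi_n}{2R}\|\theta_{n+1}-u\|^2$ for $u\in\Theta$, and $P_n(w)\ge-\Delta\|z_n\|$ for $w\in\Theta_\Delta$.*

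*(b) $\langle g_n,\theta_n-w\rangle+P_n(w)-\alpha_nP_{n-1}(w)\le3R\kappa_n$ for all $w\in\mathcal H$.*

*(c) $\lambda_n\le\sqrt{2V_n}$, $\ \sum_{i\le n}\kappa_i\le3\sqrt{2V_n}$, and $\kappa_n\|z_n\|\le\|g_n\|^2$.*

*Proof.* (a) Let $\nu=\nabla F_n(\theta_{n+1})=z_n-\lambda_n\theta_{n+1}/R$. By first-order optimality, $\theta_{n+1}$ maximizes $\langle\nu,\cdot\rangle$ over $\Theta$. Also $\|\nu\|+\lambda_n\ge\Phi_n$, since $\|\theta_{n+1}\|\le R$. Expanding the quadratic $F_n$ and applying (2),

$$
F_n(\theta_{n+1})-F_n(u)=\langle\nu,\theta_{n+1}-u\rangle+\frac{\lambda_n}{2R}\|\theta_{n+1}-u\|^2\ge\frac{\Phi_n}{2R}\|\theta_{n+1}-u\|^2.\tag{8}
$$

The first claim follows from $\psi(u)\ge0$. For the second, let $u=\mathrm{Proj}_\Theta(w)$ and use $P_n(w)\ge P_n(u)-\Delta\|z_n\|$.

(b) The case $g_n=0$ is trivial. Otherwise let $d=\|\theta_{n+1}-\theta_n\|\le2R$ and $A=\alpha_n\Phi_{n-1}$. We have $F_n=\alpha_nF_{n-1}-\langle g_n,\cdot\rangle+\kappa_n\psi$, so (8) for round $n-1$ gives

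$$
\langle g_n,\theta_n\rangle+F_n(\theta_{n+1})-\alpha_nF_{n-1}(\theta_n)\le T+\frac{R\kappa_n}{2},\qquad T=\|g_n\|d-\frac{Ad^2}{2R}.
$$

The left side equals the left side of (b). Now $\|g_n\|T\le2R\|g_n\|^2$ and $AT\le R\|g_n\|^2/2$. Adding these yields $T\le\frac52R\kappa_n$.

(c) Since $\kappa_n\le\|g_n\|$,

$$
\lambda_n^2\le\lambda_{n-1}^2+\kappa_n(2\alpha_n\lambda_{n-1}+\kappa_n)\le\lambda_{n-1}^2+2\|g_n\|^2,
$$

which proves the first bound. It follows that $(1-\alpha_i)\lambda_{i-1}\le2\sqrt2(\sqrt{V_i}-\sqrt{V_{i-1}})$. The identity $\sum_{i\le n}\kappa_i=\lambda_n+\sum_{i\le n}(1-\alpha_i)\lambda_{i-1}$ then gives the second bound. The third follows from $\|z_n\|\le\alpha_n\Phi_{n-1}+\|g_n\|$. ∎

### A.3 Growth of the Gradient Sum

Given $\Delta,L\ge0$, define

$$
K=34\beta R+\beta\Delta+3\sqrt{\beta L}.\tag{9}
$$

**Lemma 3.** *Suppose $N\hat\epsilon_\Delta\le L$. For all $n\le N$, we have $\|g_n\|\le K$, and*

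$$
V_n\ge K^2\quad\Longrightarrow\quad V_n\le8\beta\Delta\|z_n\|.
$$

*In particular, if $\Delta=0$ then $V_N<K^2$.*

*Proof.* Choose $w\in\Theta_\Delta$ with $\sum\hat l_n(w)\le L$. The bound on $\|g_n\|$ follows from (7).

Multiply Lemma 2(b) for round $i$ by $V_i$. Since $V_i\alpha_i=V_{i-1}$ and $V_i\kappa_i=V_i\lambda_i-V_{i-1}\lambda_{i-1}$, the sum telescopes. Parts (a) and (c) then give

$$
\sum_{i\le n}V_i\langle g_i,\theta_i-w\rangle\le V_n\big(3R\lambda_n-P_n(w)\big)\le V_n\big(3R\sqrt{2V_n}+\Delta\|z_n\|\big).
$$

By convexity and Lemma 1, $\langle g_i,\theta_i-w\rangle\ge\|g_i\|^2/(2\beta)-\hat l_i(w)$. Moreover, $\sum_{i\le n}V_i\|g_i\|^2\ge V_n^2/2$ and $\sum_{i\le n}V_i\hat l_i(w)\le V_nL$. Therefore

$$
\frac{V_n}{4\beta}\le L+3R\sqrt{2V_n}+\Delta\|z_n\|.
$$

If $V_n\ge K^2$, then $V_n\ge K\sqrt{V_n}\ge34\beta R\sqrt{V_n}+9\beta L$. As $34/8>3\sqrt2$, the first two terms on the right total at most $V_n/(8\beta)$. ∎

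### A.4 Regret with a Negative Term

Call round $n$ *early* if $V_{n-1}<K^2$, and *late* otherwise. Set $b_n=\|g_n\|^2/(16\beta R\Delta)$ if $n$ is late and $\Delta>0$, and $b_n=0$ otherwise.

The early rounds form an initial segment. When $N\hat\epsilon_\Delta\le L$, the bound $\|g_n\|\le K$ implies

$$
\sum_{n\text{ early}}\|g_n\|^2\le2K^2,\qquad V_N\le NK^2.\tag{10}
$$

**Lemma 4.** *Suppose $N\hat\epsilon_\Delta\le L$, and write $\log_+=\max\{0,\log\}$. For all $u\in\Theta$,*

$$
\sum\Big(\langle g_n,\theta_n-u\rangle+\frac{b_n}{2}\|\theta_n-u\|^2\Big)\le18RK+24\beta R\Delta\log_+\frac{V_N}{K^2}.
$$

*Proof.* Summing Lemma 2(b) and dropping $P_N(u)\ge0$ gives

$$
\sum\langle g_n,\theta_n-u\rangle+\sum(1-\alpha_n)P_{n-1}(u)\le3R\sum\kappa_n.
$$

Each term of the second sum is non-negative. Late rounds occur only if $\Delta>0$, and they satisfy $V_n\le2V_{n-1}$. In a late round, Lemmas 2(a) and 3 give

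$$
(1-\alpha_n)P_{n-1}(u)\ge\frac{\|g_n\|^2}{V_n}\cdot\frac{V_{n-1}}{16\beta R\Delta}\|\theta_n-u\|^2\ge\frac{b_n}{2}\|\theta_n-u\|^2.
$$

By Lemma 2(c) and (10), the early rounds contribute at most $6K$ to $\sum\kappa_n$. In a late round,

$$
\kappa_n\le\frac{\|g_n\|^2}{\|z_n\|}\le8\beta\Delta\,\frac{V_n-V_{n-1}}{V_n}\le8\beta\Delta\log\frac{V_n}{V_{n-1}}.
$$

These terms sum to at most $8\beta\Delta\log_+(V_N/K^2)$. ∎

## B PROOF OF THEOREM 1

By convexity, Lemma 4 bounds $\mathrm{Regret}(\hat l_n)$. First apply Lemmas 3 and 4 with $\Delta=0$ and $L=N\hat\epsilon$. With $K_0=34\beta R+3\sqrt{\beta N\hat\epsilon}$, they give

$$
\sqrt{V_N}\le K_0,\qquad \mathrm{Regret}(\hat l_n)\le18RK_0.\tag{11}
$$

This settles $\Delta=0$. Now let $\Delta>0$, and define $x$ by (3) with $\xi=\hat\epsilon$.

If $x<1$, then $\sqrt{\beta N\hat\epsilon}=\beta\Delta x\le2\beta\Delta\log(1+x)$, and (11) suffices.

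If $x\ge1$, apply Lemma 4 with $L=N\hat\epsilon_\Delta$. By (10) and (11),

$$
\frac{\sqrt{V_N}}{K}\le\min\Big\{\sqrt N,\ 1+\frac{3\sqrt{N\hat\epsilon/\beta}}{\Delta}\Big\}\le1+3x\le(1+x)^2.
$$

Since also $1\le2\log(1+x)$, we obtain

$$
\mathrm{Regret}(\hat l_n)\le612\beta R^2+54R\sqrt{\beta N\hat\epsilon_\Delta}+132\beta R\Delta\log(1+x).
$$

This proves the pathwise bound.

The tower property gives $\mathbb E\sum l_n(\theta_n)=\mathbb E\sum\hat l_n(\theta_n)$. The function $\Gamma$ is concave in $(E,\xi)$, so Jensen's inequality yields (4). ∎

## C PROOF OF THEOREM 2

Use (9) with the deterministic value $L=NE$, and set

$$
\Lambda=\log(1/\delta),\qquad \eta=\min\Big\{\frac{1}{64\beta R(R+\Delta)},\ \frac{\sqrt\Lambda}{RK}\Big\}.
$$

Let $\mathcal E$ be the event $\max\{\hat\epsilon_\Delta,\epsilon_\Delta\}\le E$. The processes below are defined on all sample paths, and we never condition on $\mathcal E$.

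### C.1 Decomposition

Let $\bar g_n=\mathbb E_ng_n$, which exists by Lemma 1, and let $\zeta_n=\bar g_n-g_n$. Define $A_0=K/R+8\eta K^2$, $A_n=A_{n-1}+b_n$, and

$$
Q_n(u)=\frac{A_0}{2}\|u\|^2+\sum_{i\le n}\Big(\langle\zeta_i,u-\theta_i\rangle+\frac{b_i}{2}\|u-\theta_i\|^2\Big),\qquad Q_n^*=\min_\Theta Q_n.
$$

The function $Q_n$ is $A_n$-strongly convex, and $Q_0^*\ge0$.

Averaging the convexity inequality over the law of $\hat l_n$ gives $l_n(\theta_n)-l_n(u)\le\langle\bar g_n,\theta_n-u\rangle$ for all $u$. Furthermore,

$$
\sum\langle\bar g_n,\theta_n-u\rangle=\sum\Big(\langle g_n,\theta_n-u\rangle+\frac{b_n}{2}\|\theta_n-u\|^2\Big)+\frac{A_0}{2}\|u\|^2-Q_N(u).
$$

On $\mathcal E$, Lemma 4 and (10) therefore imply

$$
\sum l_n(\theta_n)-N\epsilon\le18RK+24\beta R\Delta\log N+\frac{A_0R^2}{2}-Q_N^*.\tag{12}
$$

To control $Q_N^*$, we use an optimistic auxiliary learner [Rakhlin and Sridharan, 2013]:

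$$
u_n=\arg\min_{u\in\Theta}\ Q_{n-1}(u)+\langle\bar g_n,u\rangle,\qquad X_n=\langle g_n,\theta_n-u_n\rangle.
$$

The point $u_n$ is determined before $\hat l_n$ is drawn. Hence $\langle\zeta_n,\theta_n-u_n\rangle=\mathbb E_nX_n-X_n$.

### C.2 Bound on the Martingale Term

Let $Y_n=\min\{X_n,1/(2\eta)\}$. Since $e^{-y-y^2}\le1-y$ for $y\le1/2$,

$$
\mathbb E_n\exp\big(\eta(\mathbb E_nY_n-Y_n)-\eta^2Y_n^2\big)\le e^{\eta\mathbb E_nY_n}(1-\eta\mathbb E_nY_n)\le1.
$$

The product of these exponentials has expectation at most one. By Markov's inequality, with probability at least $1-\delta$,

$$
\sum(\mathbb E_nY_n-Y_n-\eta Y_n^2)\le\Lambda/\eta.\tag{13}
$$

It remains to undo the truncation. We have $2\beta R(2R+\Delta)\le1/(4\eta)$, and $t\le\eta t^2+1/(4\eta)$ for all $t$. Thus (7) gives, for every $w\in\Theta_\Delta$,

$$
X_n\le2R\sqrt{2\beta\hat l_n(w)}+\frac{1}{4\eta}\le8\eta\beta R^2\hat l_n(w)+\frac1{2\eta}.
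$$

This holds for every possible draw of $\hat l_n$. Integrating over its conditional law gives $\mathbb E_n(X_n-Y_n)\le8\eta\beta R^2l_n(w)$ for all $w\in\Theta_\Delta$ simultaneously. On $\mathcal E$, choosing the best $w$ in hindsight yields

$$
\sum\mathbb E_n(X_n-Y_n)\le8\eta\beta R^2L\le\eta R^2K^2.
$$

Since $Y_n\le X_n$ and $Y_n^2\le X_n^2$, the events $\mathcal E$ and (13) together imply

$$
\sum(\mathbb E_nX_n-X_n-\eta X_n^2)\le\Lambda/\eta+\eta R^2K^2.\tag{14}
$$

### C.3 Bound on the Auxiliary Regret

Work on $\mathcal E$. Strong convexity and the optimality of $u_n$ give, for $u\in\Theta$,

$$
Q_n(u)\ge Q_{n-1}^*-(\mathbb E_nX_n-X_n)-\langle g_n,u-u_n\rangle+\frac{A_{n-1}}{2}\|u-u_n\|^2+\frac{b_n}{2}\|u-\theta_n\|^2.
$$

Half of the first quadratic term controls the inner product:

$$
\frac{A_{n-1}}4\|u-u_n\|^2-\langle g_n,u-u_n\rangle\ge-\frac{\|g_n\|^2}{A_{n-1}}.
$$

In a late round, both $A_{n-1}/4$ and $b_n/2$ are at least $2\eta\|g_n\|^2$. The remaining quadratic terms are then at least

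$$
2\eta\|g_n\|^2\big(\|u-u_n\|^2+\|u-\theta_n\|^2\big)\ge\eta\|g_n\|^2\|\theta_n-u_n\|^2\ge\eta X_n^2.
$$

In early rounds they are non-negative, and $\sum_{\text{early}}\eta X_n^2\le8\eta R^2K^2$ by (10). Minimizing over $u$ and summing,

$$
-Q_N^*\le\sum(\mathbb E_nX_n-X_n-\eta X_n^2)+8\eta R^2K^2+\sum\frac{\|g_n\|^2}{A_{n-1}}.\tag{15}
$$

Consider the last sum. Over rounds with $V_{n-1}<4K^2$, the squared gradients total at most $5K^2$, and $A_{n-1}\ge K/R$. In any other round, $V_n\le\frac54V_{n-1}$, so

$$
A_{n-1}\ge\frac{V_{n-1}-2K^2}{16\beta R\Delta}\ge\frac{V_n}{40\beta R\Delta}.
$$

Using $\|g_n\|^2/V_n\le\log(V_n/V_{n-1})$ and (10), we conclude that

$$
\sum\frac{\|g_n\|^2}{A_{n-1}}\le5RK+40\beta R\Delta\log N.\tag{16}
$$

### C.4 Combining the Bounds

When $\mathcal E$ and (13) hold, (12) and (14)–(16) give

$$
\sum l_n(\theta_n)-N\epsilon\le24RK+64\beta R\Delta\log N+13\eta R^2K^2+\Lambda/\eta.
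$$

By the choice of $\eta$, we have $\eta R^2K^2\le RK\sqrt\Lambda$ and $\Lambda/\eta\le64\beta R(R+\Delta)\Lambda+RK\sqrt\Lambda$. Finally, $\Lambda\ge1$ implies

$$
RK\le RK\sqrt\Lambda\le34\beta R(R+\Delta)\Lambda+3R\sqrt{\beta NE\Lambda}.
$$

Dividing by $N$ proves (5). ∎

## D PROOF OF THE LOWER BOUNDS

In a one-step problem all $l_n$ equal one function $l$, so the excess loss is non-negative. Also $H_\mu(t)\ge\mu t-\mu^2/2$, with equality for $t\ge\mu$. Therefore, if $u\in\Theta$ satisfies $\langle\phi,\theta_{\rm e}-u\rangle\ge\mu$ for every nonzero feature, then

$$
l(\theta)-\epsilon\ge l(\theta)-l(u)\ge\beta\mu\langle\mathbb E\phi,u-\theta\rangle.\tag{17}
$$

Below, $\theta^{(j)}$ is the $j$th coordinate of $\theta$, and $e_j$ is the $j$th basis vector.

### D.1 Proof of Theorem 3

**A rare state.** Let $\phi=e_1$ with probability $q$, and $\phi=0$ otherwise. Take $\mu=\infty$ and $\theta_{\rm e}=\sigma(R+d)e_1$, where $\sigma=\pm1$ and $d\ge0$. Then

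$$
l(\theta)=\frac{q\beta}{2}(R+d-\sigma\theta^{(1)})^2,\qquad \epsilon=\frac{q\beta d^2}{2},\qquad \epsilon_\Delta=\frac{q\beta}{2}\max\{d-\Delta,0\}^2.
$$

Conditioned on all $N$ features being zero, the law of the decisions does not depend on $\sigma$. For one of the two signs, $\sigma\sum\theta_n^{(1)}\le0$ has conditional probability at least $1/2$. By convexity, for that sign,

$$
\Pr\Big(\hat\epsilon_\Delta=0\text{ and excess loss}\ge\frac{q\beta}{2}(R^2+2Rd)\Big)\ge\frac{(1-q)^N}{2}.\tag{18}
$$

For part (b), take $q=\log(1/(2\delta))/(2N)$ and $d=\Delta+\sqrt{2E/(q\beta)}$. Then $\epsilon_\Delta=E$ and $0.15\log(1/\delta)/N\le q\le1/2$. Since $(1-q)^N\ge e^{-2qN}=2\delta$, (18) proves (b).

For part (a), take $q=1/(2N)$. By (18), the expected excess loss is at least $\beta(R^2+2Rd)/(16N)$. The choice $d=\sqrt{NE/\beta}$ has $\epsilon_\Delta\le\epsilon\le E$ and gives the first two terms of $\Gamma$. This completes the case $\Delta=0$.

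For $\Delta>0$, let $x$ be as in (3). The choice $d=\Delta\min\{1,x\}$ has $\epsilon\le\xi$ and $\epsilon_\Delta=0$. It gives the lower bound

$$
\frac{\beta R^2+2\beta R\Delta\min\{1,x\}}{16N}.\tag{19}
$$

This covers the last term of $\Gamma$ when $x<1$.

**An unknown direction.** Suppose $x\ge1$. We adapt the linear-loss construction of Huang et al. [2017]. Set

$$
q=\frac{x^2}{N},\qquad p_0=\frac{\Delta}{2(R+\Delta)},\qquad \mu=\frac{\Delta}{2\sqrt2},\qquad \theta_{\rm e}=(R+\Delta)e_1.
$$

With probability $q$, let $\phi=(1,\sigma)/\sqrt2$, where $\sigma=\pm1$ has mean $p\in[-p_0,p_0]$. Otherwise let $\phi=0$. Then $\epsilon_\Delta=0$ and $\epsilon\le l(Re_1)\le q\beta\Delta^2/4\le\xi$.

The point $u_p=R(1,p)/\sqrt{1+p^2}$ satisfies $\langle\phi,\theta_{\rm e}-u_p\rangle\ge(\Delta-Rp_0)/\sqrt2\ge\mu$ for nonzero $\phi$. With $h(p)=p/\sqrt{1+p^2}$, (17) and (2) give

$$
l(\theta)-\epsilon\ge\frac{q\beta\Delta}{4}\langle(1,p),u_p-\theta\rangle\ge\frac{q\beta R\Delta}{8}\Big(\frac{\theta^{(2)}}{R}-h(p)\Big)^2.\tag{20}
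$$

We use the van Trees inequality [Gill and Levit, 1995]. Consider a regular one-parameter model with per-sample Fisher information at most $I$, and a smooth prior that vanishes at the endpoints and has Fisher information $I_0$. Every estimator $T$ based on $k$ samples satisfies

$$
\mathbb E(T-h(p))^2\ge\frac{(\mathbb Eh'(p))^2}{kI+I_0}.
$$

Draw $p$ from the density $p_0^{-1}\cos^2(\pi p/(2p_0))$, for which $I_0=\pi^2/p_0^2$. Each feature carries information $q/(1-p^2)\le4q/3$, and $h'(p)\ge(5/4)^{-3/2}>1/\sqrt2$. The square in (20), evaluated at $\theta_n$, thus has expectation at least $1/(20(q(n-1)+p_0^{-2}))$. Hence, for some $p$, the expected excess loss is at least

$$
\frac{\beta R\Delta}{160N}\sum_{k=0}^{N-1}\frac{q}{qk+p_0^{-2}}\ge\frac{\beta R\Delta}{160N}\log(1+x^2p_0^2).\tag{21}
$$

Finally,

$$
\log(1+x)\le\log(1+x^2p_0^2)+2\log(1/p_0)\le\log(1+x^2p_0^2)+2+\frac{2R}{\Delta}.
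$$

So the last term of $\Gamma$ is at most a constant times the sum of (19) and (21). Choosing the hardest of the three problems proves (a). ∎

### D.2 Proof of Proposition 1

Write the two maximizers as $v\pm\rho e$, and the linear function as $\langle\nu,\cdot\rangle$, with $e$ and $\nu$ orthonormal. Set

$$
\theta_{\rm e}=v+2\rho\nu,\qquad \mu=\rho/\sqrt2,\qquad \phi=(\nu+\sigma e)/\sqrt2.
$$

Consider the two problems in which the random sign $\sigma$ has mean $\pm p$, where $p=\rho/(D\sqrt N)\le1/2$. Both have $\epsilon_{2\rho}=0$. Apply (17) with $u=v\pm\rho e$. Since $\langle\nu,v-\theta\rangle\ge0$ on $\Theta$,

$$
l(\theta)-\epsilon\ge\frac{\beta\rho p}{2}\big(\rho\mp\langle e,\theta-v\rangle\big).
$$

The KL divergence between the two laws of the $N$ samples is $Np\log\frac{1+p}{1-p}\le4Np^2$. By Pinsker's inequality, the two expectations of $\langle e,\theta_n\rangle$ differ by at most $Dp\sqrt{2N}=\sqrt2\rho$. Averaged over the two problems, the expected excess loss is at least

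$$
\frac{\beta\rho^2p}{2}\Big(1-\frac1{\sqrt2}\Big)\ge\frac{\beta\rho^3}{7D\sqrt N}.\qquad∎
$$

### D.3 Proof of Theorem 4

**The MDP.** Let $N=2m$. Policies take the scalar action $\langle\phi(s),\theta\rangle$, and the expert has $\theta_{\rm e}=3e_1$. The first four states of an episode have features $e_1+e_2$, $e_1-e_2$, $e_1+e_3$, and $e_1-e_3$.

The state records the actions taken in the episode. These four actions determine $\theta$, so the last transition may depend on it. The fifth state has feature $e_1+y$, where

- $y=e_3$ if $\theta^{(3)}=0$;
- $y=\pm e_2$ with equal probabilities if $\theta^{(3)}\ne0$ and $\theta^{(1)}/\theta^{(3)}<5m$;
- $y=e_2$ otherwise.

Each round runs one episode, and $\hat l_n$ averages $H_1(\langle\phi,\theta_{\rm e}-\theta\rangle)$ over its five states. This loss is CSN with $\beta=2$. It vanishes at $\theta_{\rm e}$, which is at distance $2$ from the unit ball. On the ball all residuals are at least $3-\sqrt2>1$, so

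$$
\hat l_n(\theta)=\frac52-\frac15\langle v_n,\theta\rangle,\qquad v_n=5e_1+y_n.
$$

**The iterates.** Let $W_n=\sum_{i\le n}v_i$. The update (6) gives $\theta_{n+1}=W_n/\max\{\|W_n\|,5\gamma_n\}$.

The first round has $y_1=e_3$. By induction, $W_n$ has first coordinate $5n$ and third coordinate $1$. Hence $y_2,\dots,y_m$ are independent uniform signs times $e_2$, and $y_n=e_2$ for $n>m$. Let $S$ be the sum of these $m-1$ signs, and let $\bar v_n=\mathbb E_nv_n$. Then

$$
W_N=(10m,\ m+S,\ 1),\qquad \bar W:=\sum\bar v_n=(10m,\ m,\ 1).
$$

**The excess loss.** Since $\theta_1=0$ and $\bar v_n=5e_1$ for $2\le n\le m$,

$$
\sum_{n\le m}\langle\bar v_n,\theta_n\rangle\le5m\le\|W_m\|.
$$

For $n>m$, we have $\|W_{n-1}\|\ge5m\ge5\gamma_{n-1}$, so $\theta_n=W_{n-1}/\|W_{n-1}\|$. As $\bar v_n=v_n$ in these rounds, convexity of the norm gives $\langle\bar v_n,\theta_n\rangle\le\|W_n\|-\|W_{n-1}\|$. Therefore

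$$
5\Big(\sum l_n(\theta_n)-N\epsilon\Big)=\|\bar W\|-\sum\langle\bar v_n,\theta_n\rangle\ge\|\bar W\|-\|W_N\|.
$$

When $S\le0$, the right side equals

$$
\frac{|S|(2m-|S|)}{\|\bar W\|+\|W_N\|}\ge\frac{m|S|}{2\sqrt{102}\,m}\ge\frac{|S|}{21}.
$$

Because $\mathbb ES^4\le3(\mathbb ES^2)^2$, the Paley–Zygmund inequality and symmetry give $\Pr(S\le-\sqrt{m-1}/2)\ge3/32$. On this event $|S|\ge\sqrt N/4$, and the excess loss is at least $1/(420\sqrt N)$. ∎
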